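# Tracy–Widom tests for populations of networks with redrawn latent positions

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral two-sample test of Chen, Zhou and Lin (2019) is calibrated under the assumption that every node keeps the same latent position in all networks. We ask what happens when it does not, and obtain three results. (1) When each of the $m$ networks is an independent draw from a graphon on $n$ nodes, the extreme eigenvalues of the doubly centered difference matrix follow the Tracy–Widom law for all $m\ge cn$. The centering and scale are explicit and depend on the whole spectrum of the graphon. No smoothness or rank condition is needed. (2) In this model the original test rejects a true null hypothesis with probability tending to one unless the graphon has constant degree. For a nonconstant graphon of constant degree, its calibration is correct if and only if $m\gg n^{5/3}$ when the samples have equal size. Unequal sizes can raise the threshold to $n^{7/3}$. (3) When on average $\theta$ nodes per network are redrawn, the test breaks down at an explicit constant $\theta_c$ that depends on neither $n$ nor $m$.

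## 1. Introduction

In brain imaging, genomics and the social sciences, one often observes a network for each subject and wishes to compare two groups of subjects. Extreme eigenvalues are convenient for this purpose because their null distribution can be free of unknown parameters. Bickel and Sarkar (2016) and Lei (2016) use the Tracy–Widom law to test block models, and Ghoshdastidar and von Luxburg (2018) use it to compare two graphs. Chen, Zhou and Lin (2019) extend the approach to two populations of networks.

These results rest on independence of the edges. In the closing remark of their Section 2, Chen, Zhou and Lin point out that this forces all networks to share one sequence of latent positions. In the usual graphon model each network has its own positions, and edges with a common endpoint are dependent. One might expect averaging over many networks to remove the dependence. We determine whether it does, and how many networks are needed.

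Existing random matrix results do not answer this question. Chatterjee and Huang (2024) and Aalipur (2026) study the eigenvalues of a single graphon sample and obtain Gaussian or chi-squared type limits. Lee and Schnelli (2015), Knowles and Yin (2017) and Alt et al. (2020) prove edge universality for deformed or correlated matrices. They require independence or decay of dependence, whereas here the dependence extends along entire rows. Ahn (2020), Ji and Park (2021) and Keating and Xu (2024) obtain edge limits for sums of matrices with rotational invariance. Brailovskaya and van Handel (2024) compare general sums of independent matrices with Gaussian matrices. Their theorem is one of our tools, but its error exceeds the Tracy–Widom scale, and for $m\asymp n$ the Gaussian matrix with the same covariance has a different edge. Dan (2026) studies two-sample testing without vertex correspondence using other statistics.

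Our main result is a Tracy–Widom law for the difference of two averages of independent graphon samples. The proof conditions on the latent positions. The Bernoulli noise then produces the Tracy–Widom fluctuations, and the latent part has to be controlled only at a fixed distance from its own spectrum. The same argument shows that the test tolerates only a bounded number of redrawn nodes per network.

Section 2 treats the model in which all positions are redrawn, and Section 3 the model in which few are. Section 4 concludes. All proofs are in the appendix.

## 2. Two-sample testing under the graphon model

### 2.1 Notation

For a symmetric $n\times n$ matrix $B$, the eigenvalues are $\lambda_1(B)\ge\dots\ge\lambda_n(B)$. The operator and Frobenius norms are $\|B\|$ and $\|B\|_F$. We set $\langle B\rangle=n^{-1}\operatorname{Tr}B$ and $\|B\|_{hs}=n^{-1/2}\|B\|_F$. The vector of ones is $\mathbf 1$, and $\Pi=I-n^{-1}\mathbf 1\mathbf 1^T$.

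The symbol $\rightsquigarrow$ denotes convergence in distribution, and $TW_1$ is the Tracy–Widom law with index 1. All limits are as $n\to\infty$, and $c,C$ are positive constants independent of $n$.

### 2.2 Problem setup and the existing test

We observe two samples of sizes $m_1$ and $m_2$, which may depend on $n$. Throughout, $m=m_1+m_2$, and $m_1/m_2$ is bounded away from zero and infinity. List the adjacency matrices as $A^{(1)},\dots,A^{(m)}$, beginning with the first sample, and put

$$
w_k=\sqrt{\frac{m_2}{m_1m}}\quad(k\le m_1),\qquad w_k=-\sqrt{\frac{m_1}{m_2m}}\quad(k>m_1),\qquad a_k=\sqrt n\,w_k .
$$

Then $\sum w_k=0$, $\sum w_k^2=1$ and $|w_k|\asymp m^{-1/2}$. Under the null hypothesis of a common link probability matrix $P$, the standardized difference of the sample means has zero diagonal and entries

$$
Z_{ij}=\frac{\sum_kw_kA^{(k)}_{ij}}{\sqrt{(n-1)P_{ij}(1-P_{ij})}}. \tag{1}
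$$

The test rejects when $T=n^{2/3}(\|Z\|-2)$ exceeds the upper $\alpha/2$ quantile of $TW_1$. It has asymptotic level at most $\alpha$ provided that

$$
n^{2/3}[\lambda_1(Z)-2]\rightsquigarrow TW_1,\qquad n^{2/3}[-\lambda_n(Z)-2]\rightsquigarrow TW_1. \tag{2}
$$

We use the true $P$ in (1) and discuss estimation in Remark 3.3.

Fix a symmetric Borel function $f:[0,1]^2\to[0,1]$. In this section the positions $\xi_i^k$, for $i\le n$ and $k\le m$, are independent and uniform on $[0,1]$. Given the positions, the $A^{(k)}_{ij}$ with $i<j$ are independent Bernoulli$(f(\xi_i^k,\xi_j^k))$ variables. The null hypothesis therefore holds, with $P_{ij}=p:=\iint f$. Define

$$
\sigma^2=p(1-p),\qquad v=\iint f(1-f),\qquad d(x)=\int f(x,y)\,dy-p,
$$

$$
h(x,y)=f(x,y)-p-d(x)-d(y).
$$

We assume $v>0$, which excludes only $\{0,1\}$-valued graphons. We call $f$ *regular* if $d=0$ almost everywhere. Let $\mathcal T$ be the integral operator with kernel $h$, let $\mu_1,\mu_2,\dots$ be its nonzero eigenvalues, and put $t_\ell=\sum_r\mu_r^\ell$ for $\ell\ge2$. Finally, let

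$$
Y=n^{-1/2}\sum_kw_kA^{(k)},\qquad\text{so that}\qquad Z=\sigma^{-1}\sqrt{n/(n-1)}\;Y .
$$

### 2.3 Null distribution of the extreme eigenvalues

Define the finite measures

$$
\nu_0=\sum_{k,r}w_k^2\mu_r^2\,\delta_{a_k\mu_r},\qquad \nu=\nu_0+v\delta_0 .
$$

The largest point $a_+$ of the support of $\nu$ is an atom. Hence exactly one $\tau_*>a_+$ satisfies $\int(\tau_*-a)^{-2}\nu(da)=1$. Set

$$
L_+=\tau_*+\int\frac{\nu(da)}{\tau_*-a},\qquad \gamma_+=\Big(\tau_*^4\int\frac{\nu(da)}{(\tau_*-a)^3}\Big)^{1/3}.
$$

Define $L_-$ and $\gamma_-$ in the same way after reflecting $\nu$ about zero.

**Theorem 2.1 (Asymptotic null distribution).** *If $m\ge cn$ for some $c>0$, then*

$$
\frac{n^{2/3}}{\gamma_+}\big[\lambda_1(\Pi Y\Pi)-L_+\big]\rightsquigarrow TW_1,\qquad 
\frac{n^{2/3}}{\gamma_-}\big[-\lambda_n(\Pi Y\Pi)-L_-\big]\rightsquigarrow TW_1 .
$$

*If $f$ is regular, the same limits hold with $Y$ in place of $\Pi Y\Pi$.*

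For constant $f$ we recover $L_\pm=2\sigma$ and $\gamma_\pm=\sigma$. For any other regular graphon, the edges move by a constant amount when $m\asymp n$, although the entries of $Y$ are uncorrelated and have equal variances.

### 2.4 Sample sizes required by the test

For $\ell=3,4$ put $\kappa_\ell=n^{\ell/2-1}\sigma^{-\ell}t_\ell\sum_kw_k^\ell$, and let

$$
\chi_n=n^{2/3}(|\kappa_3|+\kappa_4).
$$

**Theorem 2.2 (Exact range of validity).** *Let $f$ be nonconstant, with no growth condition on $m$.*

*(a) If $f$ is not regular, then $\|Z\|\ge(\|d\|_2/\sigma-o_p(1))\sqrt n$.*

*(b) If $f$ is regular and $\chi_n\to\infty$, then $T\to\infty$ in probability.*

*(c) If $f$ is regular and $\chi_n$ is bounded, then*

$$
n^{2/3}[\lambda_1(Z)-2-\kappa_3-\kappa_4]\rightsquigarrow TW_1,\qquad n^{2/3}[-\lambda_n(Z)-2+\kappa_3-\kappa_4]\rightsquigarrow TW_1 .
$$

*In particular, (2) holds if and only if $f$ is regular and $\chi_n\to0$.*

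In cases (a) and (b) the type I error tends to one. For regular nonconstant $f$ we have $t_4>0$, so $\kappa_4\asymp n/m$. Moreover, $t_3$ is the triangle density of $f$ minus $p^3$, and $\sum_k w_k^3=(m_2-m_1)/\sqrt{mm_1m_2}$. This gives the following thresholds.

**Corollary 2.3 (Sharp sample sizes).** *Let $f$ be regular and nonconstant. If $m_1=m_2$ or $t_3=0$, then (2) holds if and only if $m/n^{5/3}\to\infty$. If $t_3\ne0$ and $m_1/m_2$ stays away from $1$, then (2) holds if and only if $m/n^{7/3}\to\infty$.*

**Remark 2.4.** Both thresholds exceed the order $n^{4/3}$ that Chen, Zhou and Lin associate with estimating $P$ by the sample average. Also, suppose that $t_3\ne0$, $m_2=2m_1$ and $n^{5/3}\ll m\ll n^{7/3}$. Then the type I error tends to one, yet discarding half of the second sample restores (2).

## 3. Two-sample testing when few positions are redrawn

We now consider a much smaller departure from shared positions. Let $\zeta_1,\dots,\zeta_n$ be independent uniform base positions, and fix $\theta>0$. Independently for each $i$ and $k$, let $\xi_i^k$ be a fresh uniform variable with probability $\theta/n$, and let $\xi_i^k=\zeta_i$ otherwise. Edges are generated as before.

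Given $\zeta$, the networks are independent and identically distributed. Thus the null hypothesis holds, and we define $Z$ by (1) with $P_{ij}=E[A_{ij}^{(1)}\mid\zeta]$. Put

$$
\psi_{x,x'}(y)=\frac{f(x',y)-f(x,y)}{\sqrt{f(x,y)(1-f(x,y))}},\qquad \Gamma(y,y')=\iint\psi_{x,x'}(y)\,\psi_{x,x'}(y')\,dx\,dx' .
$$

Let $\theta_c$ be the reciprocal of the norm of the integral operator with kernel $\Gamma$.

**Theorem 3.1 (Breakdown threshold).** *Suppose that $f$ is nonconstant and bounded away from $0$ and $1$, and that $m\to\infty$ at any rate.*

*(a) If $\theta<\theta_c$, then (2) holds.*

*(b) If $\theta>\theta_c$, then $\|Z\|\ge\sqrt{\theta/\theta_c}+\sqrt{\theta_c/\theta}-o_p(1)$, and the type I error tends to one.*

This is a transition of the type found by Baik, Ben Arous and Péché (2005). Here the spike is created by the null model itself.

**Remark 3.2.** For two equal communities with link probabilities $p_1$ within and $p_2$ between, a two-by-two computation gives

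$$
\theta_c=\frac{8}{(p_1-p_2)^2}\Big(\frac1{\sqrt{p_1(1-p_1)}}+\frac1{\sqrt{p_2(1-p_2)}}\Big)^{-2}.
$$

With $p_1=0.6$ and $p_2=0.3$, this is about $4.98$. Half of the redraws change the community. The test therefore fails once about $2.5$ nodes per network switch community on average, however large the networks are.

**Remark 3.3.** In Section 2 one may estimate $p$ by the pooled edge density. This multiplies $Z$ by a scalar $1+O_p((nm)^{-1/2})$, so Theorem 2.2 is unchanged. In either model, any estimator of $P$ with uniform error $o_p(n^{-2/3})$ changes $\|Z\|$ by at most $o_p(n^{-2/3})\|Z\|_F=o_p(1)$. Hence the failures in Theorems 2.2(a) and 3.1(b) occur for every such estimator.

## 4. Conclusion

We have found the null law of the extreme eigenvalues when every network has its own latent positions, together with the exact conditions under which the usual calibration survives. The assumption of shared positions turns out to be essential, since a few redrawn nodes per network can invalidate the test. Calibration by permuting whole networks remains exact in both models. Our results do not give the fluctuations for $m\ll n$ in Section 2, for $\{0,1\}$-valued graphons, or at $\theta=\theta_c$.

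## Appendix A. Preliminaries

The Cauchy transform of a measure $\mu$ is $\int(z-x)^{-1}\mu(dx)$, and $\mathbb C^+$ is the upper half-plane.

**Proposition A.1.** *Let $H=S+W$ be real symmetric, with $S$ deterministic and $\|S\|\le C$. Let the $W_{ij}$, $i\le j$, be independent and centered, with $E|\sqrt nW_{ij}|^q\le C_q$ for all $q$. Put $\mathcal S[R]=E[WRW]$. For $z\in\mathbb C^+$ the equation*

$$
M=(z-S-\mathcal S[M])^{-1} \tag{3}
$$

*has a unique solution with negative imaginary part. It is analytic, $\|M(z)\|\le1/\operatorname{Im}z$, and $\langle M\rangle$ is the Cauchy transform of a probability measure $\rho$.*

*(a) (Erdős, Krüger and Schröder, 2019, Theorem 2.1 and Corollary 2.3.) We have $E\|H\|^2=O(1)$. For fixed $z$ and deterministic unit vectors $e$, $e^T[(z-H)^{-1}-M(z)]e\to0$ in probability.*

*(b) (Alt et al., 2020, Corollaries 2.8 and 2.9 and Theorem 2.11.) Suppose also that $EW_{ij}^2\ge c/n$ for all $i\le j$. Let $\hat L=\max\operatorname{supp}\rho$. Assume that $\|M(z)\|\le C$ for $|z-\hat L|\le c$, and that the density of $\rho$ is asymptotic to $\pi^{-1}\hat\gamma^{-3/2}(\hat L-x)^{1/2}$ as $x\uparrow\hat L$, with $\hat\gamma\asymp1$. Then*

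$$
n^{2/3}[\lambda_1(H)-\hat L]/\hat\gamma\rightsquigarrow TW_1 .
$$

*Moreover, for every $\epsilon>0$, the top unit eigenvector $u$ satisfies $E(e^Tu)^4=O(n^{-2+\epsilon})$ uniformly over deterministic unit vectors $e$.*

The two-sided variance bounds in (b) imply the flatness and fullness assumptions of Alt et al. The moment bounds follow because the cited estimates fail with probability smaller than any power of $n$.

**Proposition A.2 (Brailovskaya and van Handel, 2024, Section 2.2.1).** *Let $X$ be a deterministic symmetric $n'\times n'$ matrix plus a sum of independent centered symmetric matrices of norm at most $R$. Let $\tilde X$ be Gaussian with the same mean and covariance. Put $\varsigma^2=\|E(X-EX)^2\|$ and $\varsigma_*^2=\sup_{\|x\|=\|y\|=1}\operatorname{Var}(x^TXy)$. For $t\ge0$, with probability at least $1-n'e^{-t}$, the Hausdorff distance between the spectra of $X$ and $\tilde X$ is at most*

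$$
C(\varsigma_*t^{1/2}+R^{1/3}\varsigma^{2/3}t^{2/3}+Rt).
$$

*Its expectation obeys the same bound with $t=\log n'$.*

**Proposition A.3 (A case of the min–max inequality of Gordon, 1988).** *Let $\tilde X\in\mathbb R^{n'\times n}$, $z\in\mathbb R^{n'}$ and $z'\in\mathbb R^n$ have independent $N(0,1/n)$ entries. For every closed set $\mathcal C\subset\mathbb R^{n'}$,*

$$
P(\tilde Xu\in\mathcal C\text{ for some unit }u)\le2P(\operatorname{dist}(z,\mathcal C)\le\|z'\|).
$$

**Proposition A.4 (Maassen, 1992; Biane, 1997).** *For a finite compactly supported measure $\nu_0$, let*

$$
\Psi_0(\tau)=\tau+\int\frac{\nu_0(da)}{\tau-a}.
$$

*For each $\omega\in\mathbb C^+$, exactly one $\tau\in\mathbb C^+$ solves $\Psi_0(\tau)=\omega$. The function $g(\omega)=1/\tau$ is the Cauchy transform of a probability measure.*

## Appendix B. Matrices with nearly constant variances

The next lemma is used for both models. As in Biane (1997) and Lee and Schnelli (2015), the edge is found as a critical value of an analytic map. Write $\lambda^\perp(H)$ for the maximum of $u^THu$ over unit vectors $u\perp\mathbf 1$.

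**Lemma B.1.** *Let $S$ and $W$ be as in Proposition A.1, with $W_{ii}=0$ and $EW_{ij}^2=(v+\delta_{ij})/n$ for $i\ne j$, where $v>0$ is fixed. Set $\delta_{ii}=0$ and $G(\omega)=(\omega-S)^{-1}$. Fix $r>0$ and let $\lambda_1(S)+2r\le\omega_*\le C$. Let $g$ be analytic on the disc $\mathbb D=\{|\omega-\omega_*|\le r\}$ and real on its real points, with $1+vg'(\omega_*)=0$. Suppose that*

$$
\max_{i,j}|\delta_{ij}|\to0,\qquad \Big|n^{-2}\sum_{i,j}\delta_{ij}\Big|+n^{-2}\sum_{i,j}\delta_{ij}^2=o(n^{-2/3}), \tag{4}
$$

$$
\sup_{\mathbb D}\Big\{|\langle G\rangle-g|+n^{-1}\sum_i|G_{ii}-g|^2\Big\}=o(n^{-2/3}). \tag{5}
$$

*Put $L=\omega_*+vg(\omega_*)$ and $\gamma=v(g''(\omega_*)/2)^{1/3}$. Then $n^{2/3}[\lambda_1(S+W)-L]/\gamma\rightsquigarrow TW_1$, and the same holds for $\lambda^\perp(S+W)$.*

We will apply the lemma conditionally on the latent positions. It suffices that its hypotheses hold in probability, since one can pass to almost surely convergent subsequences.

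*Proof.* Let $D$ be diagonal with independent $N(0,1/n)$ entries, independent of $W$. Put $H_t=S+W+tD$, and take $t\in\{1,2\}$ in the first two steps.

**Step 1: reduction to a scalar map.** The operator $\mathcal S$ associated with $W+tD$ is $\mathcal S[R]=v\langle R\rangle I+\mathcal E[R]$, where

$$
\mathcal E[R]=\operatorname{diag}\Big(n^{-1}\sum_j\delta_{ij}R_{jj}\Big)+\mathcal E_1[R],\qquad |\mathcal E_1[R]_{ij}|\le \frac Cn|R_{ji}| .
$$

By (4),

$$
\|\mathcal E[R]\|=o(1)\|R\|,\qquad \|\mathcal E[R]\|_{hs}=o(n^{-1/3})\|R\|,\qquad \|\mathcal E_1[R]\|_{hs}\le C\|R\|/n. \tag{6}
$$

For $\operatorname{Re}\omega\ge\omega_*-r$, the map $N\mapsto(\omega-S-\mathcal E[N])^{-1}$ is therefore a contraction of the ball $\|N\|\le2/r$. Its fixed point $N(\omega)$ is analytic in $\omega$ and real for real $\omega$. From $N=G+G\mathcal E[N]N$ we obtain $\|N-G\|=o(1)$, $\|N-G\|_{hs}=o(n^{-1/3})$, and

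$$
\langle N\rangle-\langle G\rangle=n^{-2}\sum_{i,j}\delta_{ij}(NG)_{ii}N_{jj}+O(1/n).
$$

Work on the disc $|\omega-\omega_*|\le r/2$. By (5), Cauchy's formula and $\partial_\omega G=-G^2$, the vectors $(N_{jj})_j$ and $((NG)_{ii})_i$ differ from the constants $g$ and $-g'$ by $o(n^{-1/3})$ in root mean square. Cauchy–Schwarz and (4) show that the double sum equals

$$
-gg'\,n^{-2}\sum_{i,j}\delta_{ij}+o(n^{-2/3})=o(n^{-2/3}).
$$

Consequently, on this disc,

$$
\Phi(\omega):=\omega+v\langle N(\omega)\rangle=\omega+vg(\omega)+o(n^{-2/3}).
$$

**Step 2: the edge of $H_t$.** We have $g''(\omega_*)=2\langle G(\omega_*)^3\rangle+o(1)\asymp1$. Thus $\Phi$ has a real critical point $\hat\omega=\omega_*+o(n^{-2/3})$, with

$$
\hat L:=\Phi(\hat\omega)=L+o(n^{-2/3}),\qquad \Phi''(\hat\omega)=vg''(\omega_*)+o(1).
$$

Also $\Phi'>0$ on $(\hat\omega,\infty)$. Near $\hat\omega$ this follows from $\Phi''>0$. Further to the right it follows from $\Phi'=1-v\langle G^2\rangle+o(1)$ and the monotonicity of $\langle G^2\rangle$.

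Hence $\Phi$ has an analytic inverse branch $\omega(z)$ near $(\hat L,\infty)$ and on a half-plane $\operatorname{Re}z>C$. This branch extends to the upper half of a disc of fixed radius about $\hat L$, where

$$
\omega(z)=\hat\omega+\sqrt{2(z-\hat L)/\Phi''(\hat\omega)}+O(|z-\hat L|).
$$

The matrix $N(\omega(z))$ solves (3). When $\operatorname{Re}z$ and $\operatorname{Im}z$ are large, (3) has only one small solution, so $N(\omega(z))=M(z)$. Analytic continuation extends this identity to the upper part of the domain just described.

Thus $M$ is bounded near $\hat L$, and $\langle M(z)\rangle=(z-\omega(z))/v$. It follows that $\rho$ has no mass above $\hat L$ and has a square-root density below it, with $\hat\gamma^3=v^2\Phi''(\hat\omega)/2=\gamma^3+o(1)$. Proposition A.1(b) gives

$$
n^{2/3}[\lambda_1(H_t)-L]/\gamma\rightsquigarrow TW_1,\qquad t=1,2. \tag{7}
$$

**Step 3: removing the diagonal.** Let $F(t)=E[\lambda_1(H_t)\mid W]$, and let $u$ be the top eigenvector of $H_t$. For $t=1,2$, the Gaussian Poincaré inequality and Proposition A.1(b) yield

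$$
E|\lambda_1(H_t)-F(t)|^2\le t^2n^{-1}\sum_iEu_i^4=O(n^{-2+\epsilon}).
$$

So (7) also holds for $F(1)$ and $F(2)$. The function $F$ is even and convex, which gives

$$
0\le F(1)-F(0)\le F(2)-F(1).
$$

If two ordered sequences of random variables have the same limit law, their difference tends to zero in probability. To see this, compare the expectations of their arctangents and use tightness. Hence $F(2)-F(1)=o_p(n^{-2/3})$, and the claim follows for $F(0)=\lambda_1(S+W)$.

**Step 4: projection.** Using $\Pi u$ as a test vector gives

$$
0\le\lambda_1(H_t)-\lambda^\perp(H_t)\le4\|H_t\|(\mathbf 1^Tu)^2/n .
$$

For $t=1,2$, the right side has expectation $O(n^{-1+\epsilon})$. The even convex function $t\mapsto E[\lambda^\perp(H_t)\mid W]$ therefore agrees with $F$ at $t=1,2$ up to $o_p(n^{-2/3})$. The convexity inequality of Step 3 completes the proof. ∎

## Appendix C. Proof of Theorem 2.1

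Here $m\ge cn$, so $\max_k|a_k|\le C$. Define $S$ and $W$ with zero diagonals by

$$
S_{ij}=n^{-1/2}\sum_kw_kh(\xi_i^k,\xi_j^k),\qquad W_{ij}=n^{-1/2}\sum_kw_k\big[A_{ij}^{(k)}-f(\xi_i^k,\xi_j^k)\big].
$$

With $\eta_i=\sum_kw_kd(\xi_i^k)$ and $\Delta=-2n^{-1/2}\operatorname{diag}(\eta)$, we have

$$
Y=S+\Delta+W+n^{-1/2}(\eta\mathbf 1^T+\mathbf 1\eta^T). \tag{8}
$$

The last term vanishes in $\Pi Y\Pi$, and $\eta=0$ almost surely if $f$ is regular. We will apply Lemma B.1 to $S+\Delta$ and $W$.

Let $G=(\omega-S)^{-1}$, and let $\Psi_0$ and $g$ be given by Proposition A.4 for the measure $\nu_0$ of Section 2.3.

### C.1 The resolvent of the latent part

Write $h_x=h(x,\cdot)$, and let $(\cdot,\cdot)$ be the bilinear pairing on $L^2[0,1]$. For a bounded Borel function $b$ on the support of $\nu$, define

$$
Q[b]_{ij}=\sum_kw_k^2\big(h_{\xi_i^k},\,b(a_k\mathcal T)h_{\xi_j^k}\big),\qquad Q=Q[1].
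$$

The matrix $Q$ is a Gram matrix, and $\|Q[b]\|\le\|b\|_\infty\|Q\|$. It is also a sum of independent positive semidefinite matrices of norm at most $Cnw_k^2\le C$, with $EQ=t_2I$. The matrix Chernoff inequality (Tropp, 2012) gives

$$
E\|Q\|^2\le C\log^2n. \tag{9}
$$

Let $E_1$ integrate over $(\xi_1^k)_{k\le m}$. In this subsection, a prime on $S$ or $Q[b]$ removes the first row and column. Let $s$ and $q$ be the first columns of $S$ and $Q[b]$ without their first entries.

For uniform $\xi$ we have $Eh_\xi=0$, $E[h(\xi,y)h_\xi]=\mathcal Th_y$ and $E[h_\xi\otimes h_\xi]=\mathcal T^2$. Writing $ab$ for the function $a\mapsto ab(a)$, we obtain

$$
E_1Q[b]_{11}=\int b\,d\nu_0,\qquad E_1ss^T=\frac{Q'}n,\qquad E_1qs^T=\frac{Q[ab]'}n. \tag{10}
$$

When $b=1$, we also have $E_1qq^T=Q[a^2]'/n$.

**Lemma C.1.** *Let $\varepsilon_n=(\log n)^2/n$. Uniformly on compact subsets of $\mathbb C\setminus\mathbb R$,*

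$$
E|G_{11}-g|^2\le C\varepsilon_n,\qquad E|\langle G\rangle-g|^2\le C\varepsilon_n^2 .
$$

*Proof.* We use the leave-one-out method, as in Silverstein and Bai (1995). Take $\omega\in\mathbb C^+$ and $\|b\|_\infty\le C$. Put

$$
G'=(\omega-S')^{-1},\qquad X_0=s^TG's,\qquad X_b=Q[b]_{11}+q^TG's .
$$

The Schur complement formula gives

$$
G_{11}(\omega-X_0)=1,\qquad (Q[b]G)_{11}=G_{11}X_b. \tag{11}
$$

Split $s=\sum_ks_k$ and $q=\sum_kq_k$ according to the networks. Under $E_1$ the pairs $(s_k,q_k)$ are independent and centered, with norms at most $C|w_k|$. By (10),

$$
\operatorname{Var}_1(q^TG's)\le\sum_kE_1|q_k^TG's_k|^2+2\sum_{k\ne l}E_1|q_k^TG's_l|^2\le \frac{C(1+\|Q'\|)}n .
$$

The same bound holds for $X_0$. Also $\operatorname{Var}(Q[b]_{11})\le C\sum w_k^4\le C/n$.

The matrix $G-(0\oplus G')$ has rank one and bounded norm, so

$$
\big|\langle Q[b]G\rangle-n^{-1}\operatorname{Tr}(Q[b]'G')\big|\le C\|Q\|/n .
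$$

The Efron–Stein inequality over the nodes and (9) now give $\operatorname{Var}\langle Q[b]G\rangle=O(\varepsilon_n)$. Put $U(b)=E\langle Q[b]G\rangle$. By (10), both $X_0$ and $X_b$ have variance $O(\varepsilon_n)$, and

$$
EX_0=U(1)+O(\varepsilon_n),\qquad EX_b=\int b\,d\nu_0+U(ab)+O(\varepsilon_n).
$$

Since $\operatorname{Im}X_0\le0$, the variable $G_{11}=(\omega-X_0)^{-1}$ also has variance $O(\varepsilon_n)$.

Let $\bar g=EG_{11}=E\langle G\rangle$. Taking expectations in (11) and using exchangeability of the nodes, we find

$$
1=\bar g\,(\omega-U(1))+O(\varepsilon_n),\qquad U(b)=\bar g\Big(\int b\,d\nu_0+U(ab)\Big)+O(\varepsilon_n).
$$

The function $\bar g$ is the Cauchy transform of a probability measure with bounded second moment. Thus $|\bar g|\ge c$ and $\operatorname{Im}(1/\bar g)\ge\operatorname{Im}\omega$, so $b(a)=(1-\bar ga)^{-1}$ is bounded. For this choice $b-\bar g\,ab=1$, and the second equation becomes

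$$
U(1)=\int\frac{\nu_0(da)}{1/\bar g-a}+O(\varepsilon_n).
$$

The first equation then reads $\Psi_0(1/\bar g)=\omega+O(\varepsilon_n)$. By Proposition A.4, $\bar g=g(\omega+O(\varepsilon_n))=g(\omega)+O(\varepsilon_n)$.

Finally, $\operatorname{Tr}G-\operatorname{Tr}G'=\partial_\omega\log(\omega-X_0)$. The logarithm is Lipschitz on $\{\operatorname{Im}z\ge c\}$, so Cauchy's formula shows that this difference has variance $O(\varepsilon_n)$. A second use of Efron–Stein gives $\operatorname{Var}\langle G\rangle=O(\varepsilon_n/n)$. ∎

### C.2 Absence of outliers in the latent part

**Lemma C.2.** *For any deterministic $\tau$ with $a_++c\le\tau\le C$, we have $\lambda_1(S)\le\Psi_0(\tau)+o_p(1)$.*

*Proof.* First suppose $m\ge n^{1.1}$. Then $S$ is a sum over $k$ of independent centered matrices of norm $O(n^{-0.05})$. Its entries above the diagonal are uncorrelated, with variance $t_2/n$. Proposition A.2 compares it with a Gaussian Wigner matrix and gives $\lambda_1(S)\le2\sqrt{t_2}+o_p(1)$. This suffices, because $\Psi_0(\tau)=\tau+t_2/\tau+o(1)$.

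From now on let $m\le n^{1.1}$.

**Step 1: kernels with small $L^2$ norm.** We claim that for any bounded symmetric kernel $h$ with $\int h(x,y)\,dy=0$ for every $x$,

$$
E\|S\|\le C\|h\|_2+o(1), \tag{12}
$$

where $C$ does not depend on $h$.

Let $K$ be either $S$ or the off-diagonal part of $Q$. Set $\beta=1$ in the first case and $\beta=\max_k|a_k|\,\|h\|_2$ in the second. For a set $I$ of nodes, let $K_I$ keep only the entries with exactly one index in $I$. Then $K$ is twice the average of $K_I$ over all $I$.

Condition on the positions of the nodes outside $I$, and let $Q_{I^c}$ be the corresponding principal submatrix of $Q$. The matrix $K_I$ is now a sum over $(i,k)$, $i\in I$, of independent centered matrices of norm $O(n^{-1/2})$. By (10) and the line following it, the rows of its $I\times I^c$ block are independent with a common covariance $\Sigma\preceq\beta^2Q_{I^c}/n$.

The Gaussian counterpart has expected norm at most $2(n\|\Sigma\|)^{1/2}$. In Proposition A.2 we have $\varsigma^2\le n\|\Sigma\|$ and $\varsigma_*^2\le4\|\Sigma\|$, so by (9) the expected error is $o(1)$. Therefore

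$$
E\|K\|\le4\beta(E\|Q\|)^{1/2}+o(1). \tag{13}
$$

Hoeffding's inequality gives $E\max_iQ_{ii}=\|h\|_2^2+o(1)$. Applying (13) to the off-diagonal part of $Q$ yields

$$
E\|Q\|\le\|h\|_2^2+C\|h\|_2(E\|Q\|)^{1/2}+o(1).
$$

Hence $(E\|Q\|)^{1/2}\le C\|h\|_2+o(1)$. Applying (13) to $S$ proves (12).

**Step 2: step kernels.** Suppose that $h$ is a step function. Then $h=\sum_r\mu_r\phi_r\otimes\phi_r$ is a finite sum, and the $\phi_r$ are bounded, centered and orthonormal. Define

$$
X_{(k,r),i}=n^{-1/2}\phi_r(\xi_i^k),\qquad \Lambda=\operatorname{diag}(a_k\mu_r).
$$

Note that $\operatorname{Tr}\Lambda=0$. The matrix $X^T\Lambda X-S$ is diagonal, with entries $n^{-1/2}\sum_kw_kh(\xi_i^k,\xi_i^k)$. These are centered because $\sum w_k=0$, so its norm is $o_p(1)$ by Hoeffding's inequality.

The Gaussian counterpart $\tilde X$ of $X$ has independent $N(0,1/n)$ entries. Maximizing one coordinate at a time gives, for all vectors $y$ and $z$,

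$$
y^T\Lambda y\le\tau\|y-z\|^2+\sum_j\frac{\tau\Lambda_{jj}}{\tau-\Lambda_{jj}}z_j^2 .
$$

For $z$ as in Proposition A.3, the last sum has variance $O(1/n)$ and mean

$$
n^{-1}\sum_j\Big(\Lambda_{jj}+\frac{\Lambda_{jj}^2}{\tau-\Lambda_{jj}}\Big)=\Psi_0(\tau)-\tau .
$$

Fix $\epsilon\in(0,1)$. The squared distance from $z$ to $\{y:y^T\Lambda y\ge\Psi_0(\tau)+\epsilon\}$ is thus at least $1+\epsilon/\tau-o_p(1)$, while $\|z'\|\to1$. By Proposition A.3, with probability tending to one,

$$
\lambda_1(\tilde X^T\Lambda\tilde X)\le\Psi_0(\tau)+\epsilon. \tag{14}
$$

We transfer this bound by linearization, an idea of Haagerup and Thorbjørnsen (2005). Put $V=|\Lambda|^{1/2}X$, $J=\operatorname{sign}\Lambda$ and

$$
\mathcal L(\omega)=\begin{pmatrix}\omega I&V^T\\V&J\end{pmatrix}.
$$

Whenever either inverse below exists, so does the other, and

$$
\mathcal L(\omega)^{-1}=\begin{pmatrix}0&0\\0&J\end{pmatrix}+\begin{pmatrix}I\\-JV\end{pmatrix}(\omega-X^T\Lambda X)^{-1}\begin{pmatrix}I&-V^TJ\end{pmatrix}.
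$$

Define $\tilde V$ and $\tilde{\mathcal L}$ from $\tilde X$. Since $n^{-1}\operatorname{Tr}|\Lambda|+\|\Lambda\|\le Cn^{0.05}$, we have $\|\tilde V\|^2\le Cn^{0.05}$ with probability tending to one. Together with (14), this gives $\|\tilde{\mathcal L}(\omega)^{-1}\|\le Cn^{0.05}/\epsilon$ for all $\omega\ge\Psi_0(\tau)+2\epsilon$.

Apply Proposition A.2 to $\mathcal L(\omega)$, with summands indexed by $(i,k)$. Here $R,\varsigma_*\le Cn^{-1/2}$ and $\varsigma^2\le Cn^{0.05}$. With $t=\log^2n$, the two spectra are within $Cn^{-0.15}\log^2n$ of each other. By a union bound, this holds with probability tending to one at every point of a grid of mesh $1/n$ in $[\Psi_0(\tau)+2\epsilon,n^2]$.

At these points $\|(\omega-X^T\Lambda X)^{-1}\|\le\|\mathcal L(\omega)^{-1}\|\le Cn^{0.05}/\epsilon$. So the interval contains no eigenvalue of $X^T\Lambda X$. Since $\|X^T\Lambda X\|\le Cm\le n^2$, the lemma holds for step kernels.

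**Step 3: general kernels.** Let $h_\circ$ be the average of $h$ over the cells of a fine dyadic grid, so that $\|h-h_\circ\|_2$ is as small as we wish. Its row integrals vanish. Its operator is a compression of $\mathcal T$, so $a_+$ does not increase. The formula

$$
\Psi_0(\tau)=\tau+\sum_kw_k^2\operatorname{Tr}\big[\mathcal T^2(\tau-a_k\mathcal T)^{-1}\big]
$$

shows that replacing $h$ by $h_\circ$ changes $\Psi_0(\tau)$ by at most $C\|h-h_\circ\|_2$. Apply Step 2 to $h_\circ$ and (12) to $h-h_\circ$, use Markov's inequality, and refine the grid. ∎

### C.3 Completion of the proof

The atom of $\nu$ at $a_+$ has mass at least $c$. If $h=0$, its mass is $v$. Otherwise it carries an extreme nonzero eigenvalue of $\mathcal T$ from all networks of one sample. The equation defining $\tau_*$ then implies $\tau_*-a_+\asymp1$.

Put $\Psi(\tau)=\Psi_0(\tau)+v/\tau$ and $\omega_*=\Psi_0(\tau_*)$. Since $\Psi'(\tau_*)=0$, we have $\Psi_0'(\tau_*)=v/\tau_*^2\ge c$. Also $\Psi_0''$ is bounded near $\tau_*$. So there are $\tau_1\in[a_++c,\tau_*)$ and a fixed $r>0$ with

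$$
\Psi_0'(\tau_1)>0,\qquad \Psi_0(\tau_1)\le\omega_*-6r .
$$

By convexity, $\Psi_0'>0$ on $[\tau_1,\infty)$. The uniqueness in Proposition A.4 identifies the local inverse of $\Psi_0$ there with $1/g$. Hence $g$ extends analytically, with real values, to $[\Psi_0(\tau_1),\infty)$, and its measure has no mass on that interval. Moreover,

$$
\Psi_0(\tau)+vg(\Psi_0(\tau))=\Psi(\tau).
$$

Evaluating this identity and its first two derivatives at $\tau_*$ gives

$$
\omega_*+vg(\omega_*)=L_+,\qquad 1+vg'(\omega_*)=0,\qquad v^3g''(\omega_*)/2=\gamma_+^3 .
$$

**Verification of (5).** By Lemma C.2, the event $\Xi=\{\lambda_1(S)\le\omega_*-5r\}$ has probability tending to one. Applying that lemma also to $-S$ shows that $\|S\|\le C$ with probability tending to one.

On the disc $|\omega-\omega_*|\le4r$, the functions $1_\Xi(\langle G\rangle-g)$ and $1_\Xi(G_{ii}-g)$ are bounded and analytic with values in $L^2(P)$. The logarithms of their norms are subharmonic. Lemma C.1 controls them on the boundary circle, except on the arcs $|\operatorname{Im}\omega|<\epsilon$. Seen from the circle of radius $3r$, these arcs have harmonic measure $O(\epsilon)$. For a small fixed $\epsilon$, we therefore have on the smaller circle

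$$
E1_\Xi|\langle G\rangle-g|^2\le Cn^{-1.8},\qquad E1_\Xi|G_{ii}-g|^2\le Cn^{-0.9}.
$$

Cauchy's formula gives (5) for $S$, in probability, on the disc of radius $2r$.

Next, $\|\Delta\|^2=O_p(\log n/n)$ and $\langle\Delta\rangle=O_p(1/n)$. Cauchy–Schwarz gives

$$
\langle G\Delta\rangle=g\langle\Delta\rangle+o_p(n^{-1/3})\|\Delta\|=o_p(n^{-2/3}).
$$

Differentiating yields the same bound for $\langle G\Delta G\rangle$ on the disc of radius $r$. Since $(\omega-S-\Delta)^{-1}=G+G\Delta G+O(\|\Delta\|^2)$, condition (5) holds in probability for $S+\Delta$.

**Verification of (4).** Given the positions, the $\sqrt nW_{ij}$ with $i<j$ are independent, centered and uniformly sub-Gaussian. Their variances are $v+\delta_{ij}$, where

$$
\delta_{ij}=\sum_kw_k^2\big[f(\xi_i^k,\xi_j^k)(1-f(\xi_i^k,\xi_j^k))-v\big].
$$

Hoeffding's inequality gives $\max\delta_{ij}^2=O_p(\log n/m)$. The $\delta_{ij}$ are centered and are independent for disjoint pairs, so $n^{-2}\sum\delta_{ij}=O_p((nm)^{-1/2})$. Thus (4) holds in probability.

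Lemma B.1 and (8) now give the limit for $\lambda^\perp(Y)$, and also for $\lambda_1(Y)$ when $f$ is regular. Since $L_+\ge c$, we have $\lambda_1(\Pi Y\Pi)=\lambda^\perp(Y)$ with probability tending to one. Exchanging the two samples gives the lower edge. ∎

## Appendix D. Proof of Theorem 2.2

**Nonregular graphons.** The entries of $S+W$ above the diagonal are centered and uncorrelated, with variance at most $1/n$. By (8), $E\|Y\mathbf 1-\sqrt n\,\eta\|^2=O(n)$. The $\eta_i$ are independent and centered, with variance $\|d\|_2^2$ and bounded fourth moments. Hence

$$
\|Y\|\ge\|\eta\|-O_p(1)=(\|d\|_2-o_p(1))\sqrt n,
$$

which proves (a).

From now on $f$ is regular. By passing to subsequences, we may assume that $m/n\to0$ or $m\ge cn$.

**The case $m/n\to0$.** Here $\chi_n\to\infty$. Let $\phi$ be a unit eigenfunction of $\mathcal T$ for $\mu_1\ne0$. It is bounded because $h$ is. Put $u_i=n^{-1/2}\phi(\xi_i^1)$, so that $\|u\|\to1$ and

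$$
u^TYu=n^{-1/2}\sum_kw_k\sum_{i\ne j}u_iu_j(A_{ij}^{(k)}-p).
$$

By the law of large numbers, the term $k=1$ equals $a_1(\mu_1+o_p(1))$. Given the first network's positions, the remaining sum is centered with variance $O(1/n)$, because distinct edges are uncorrelated. Since $a_1\to\infty$, we get $\|Z\|\to\infty$ in probability.

**The case $m\ge cn$.** Regularity gives $\nu(\mathbb R)=v+t_2=\sigma^2$. Let $X$ have the law of $a/\sigma$ under $\nu/\sigma^2$. Then $EX=\kappa_3$ and $EX^2=\kappa_4$. Since $P(X=0)=v/\sigma^2$, Cauchy–Schwarz gives $\operatorname{Var}X\ge v\kappa_4/\sigma^2$.

The number $L_+$ is the minimum of $\Psi$ on $(a_+,\infty)$. With $\bar X=X-\kappa_3$ and $y=\tau/\sigma-\kappa_3$, this becomes

$$
\frac{L_+}{\sigma}=\kappa_3+\min_{y>\max\bar X}\Big\{y+\frac1y+E\frac{\bar X^2}{y^2(y-\bar X)}\Big\}. \tag{15}
$$

Both $\bar X$ and the minimizer are bounded. Using (15) and its reflected version,

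$$
L_\pm/\sigma\ge2\pm\kappa_3+c\kappa_4 .
$$

So $n^{2/3}(\max(L_+,L_-)/\sigma-2)\ge c\chi_n$. As $\gamma_\pm\asymp1$, Theorem 2.1 proves (b).

If $\chi_n$ is bounded, then $m/n\to\infty$ and $X\to0$ uniformly. The minimizer in (15) tends to $1$, and $\gamma_\pm\to\sigma$. Taking $y=1$ for an upper bound and using $y+1/y\ge2$ for a lower bound, we get

$$
L_\pm/\sigma=2\pm\kappa_3+(1+o(1))(\kappa_4-\kappa_3^2)=2\pm\kappa_3+\kappa_4+o(n^{-2/3}).
$$

Theorem 2.1 now proves (c). The two shifts $n^{2/3}(\kappa_4\pm\kappa_3)$ both tend to zero exactly when $\chi_n\to0$. The last assertion follows by applying (b) and (c) along subsequences. ∎

## Appendix E. Proof of Theorem 3.1

Write $H=\sqrt{(n-1)/n}\,Z=S+W$, where now $S=E[H\mid\zeta,\xi]$. Note that $P_{ij}=f(\zeta_i,\zeta_j)+O(1/n)$ uniformly.

**Step 1: the variances.** Let $\pi_i$ be the fraction of networks in which node $i$ is redrawn. The conditional variance of $W_{ij}$ is $(1+\delta_{ij})/n$, with $|\delta_{ij}|\le C(\pi_i+\pi_j+1/n)$. We have $E\pi_i=\theta/n$ and $E\sum_i\pi_i^2\le\theta/m+\theta^2/n\to0$. Thus (4) holds in probability with $v=1$.

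**Step 2: the latent part.** Put

$$
b_i(y)=\sum_kw_k\psi_{\zeta_i,\xi_i^k}(y),\qquad B_{ij}=n^{-1/2}b_i(\zeta_j).
$$

Each entry of $S-B-B^T$ has the form $n^{-1/2}\sum_kw_kR_k$, where the $R_k$ are bounded and are independent and identically distributed given $\zeta$. Since $\sum w_k=0$, its second moment is at most $n^{-1}ER_1^2$.

Off the diagonal, $R_1=O(1/n)$ unless both nodes are redrawn, so $ER_1^2=O(n^{-2})$. On the diagonal, $ER_1^2=O(1/n)$. Therefore

$$
E\|S-B-B^T\|_F^2=O(1/n).
$$

Given $\zeta$, the functions $b_i$ are independent and centered. Uniformly in $y$ and $y'$,

$$
E[b_i(y)b_i(y')\mid\zeta]=\frac\theta n\int\psi_{\zeta_i,x'}(y)\psi_{\zeta_i,x'}(y')\,dx'+O(n^{-2}),
$$

$$
E[b_i(y)^4\mid\zeta]\le C\big((nm)^{-1}+n^{-2}\big).
$$

In particular, $\|B\|_F$ and $\|S\|_F$ are $O_p(1)$.

Consider $n(B^TB)_{jl}=\sum_ib_i(\zeta_j)b_i(\zeta_l)$. Given $\zeta_j$ and $\zeta_l$, the terms with $i\notin\{j,l\}$ are independent. Their sum has mean $\theta\Gamma(\zeta_j,\zeta_l)+O(1/n)$ and variance $O(1/m+1/n)$. The remaining terms have second moment $O(1/n)$. Hence

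$$
E\big\|B^TB-\theta n^{-1}(\Gamma(\zeta_j,\zeta_l))_{j,l}\big\|_F^2\to0 .
$$

The matrix $(\Gamma(\zeta_j,\zeta_l))_{j,l}$ is the Gram matrix of the independent bounded vectors $\psi_{\cdot,\cdot}(\zeta_j)\in L^2([0,1]^2)$. By the law of large numbers for their second-moment operator, its norm divided by $n$ tends to $1/\theta_c$. Thus $\|B\|\to\beta:=\sqrt{\theta/\theta_c}$ in probability.

In $n(B^2)_{il}=\sum_jb_i(\zeta_j)b_j(\zeta_l)$, the terms with $j\ne i$ are orthogonal given $\zeta$, with second moments $O(n^{-2})$. The term $j=i$ has second moment $O(1/n)$. So $E\|B^2\|_F^2=O(1/n)$.

For every fixed $\ell$, it follows that $(B+B^T)^{2\ell}=(BB^T)^\ell+(B^TB)^\ell+o_p(1)$ in operator norm. Letting $\ell$ grow gives $\|B+B^T\|\le\beta+o_p(1)$.

For the reverse bound, take unit vectors with $By=\|B\|u$ and $B^Tu=\|B\|y$. Since $\|B^2\|\to0$, the quantities $Bu$, $B^Ty$ and $u^Ty$ all tend to zero. Testing $B+B^T$ on $u\pm y$, we conclude that

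$$
\lambda_1(S)\to\beta,\qquad \lambda_n(S)\to-\beta\qquad\text{in probability.}
$$

**Step 3: the case $\beta<1$.** Take $g(\omega)=1/\omega$, $\omega_*=1$ and $r=(1-\beta)/3$. We have

$$
G=\omega^{-1}I+\omega^{-2}S+\omega^{-2}S^2G,\qquad S_{ii}=0 .
$$

Thus $\sum_i|G_{ii}-g|\le C\|S\|_F^2=O_p(1)$ on $\mathbb D$, with probability tending to one, which gives (5). Lemma B.1 applies to $H$ and $-H$ with $L=2$ and $\gamma=1$. This proves (a).

**Step 4: the case $\beta>1$.** Fix $z\in\mathbb C^+$. The bound (6) also holds for $t=0$, so (3) gives $M(z)=G(z-\langle M\rangle)+o_p(1)$ in operator norm. Since $\|S\|_F=O_p(1)$, taking traces yields

$$
\langle M\rangle=(z-\langle M\rangle)^{-1}+o_p(1).
$$

Hence $\langle M\rangle\to g_{sc}(z)=(z-\sqrt{z^2-4})/2$, the Cauchy transform of the semicircle law. Let $e$ be a top unit eigenvector of $S$. Proposition A.1(a), applied conditionally, gives

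$$
e^T(z-H)^{-1}e\to\frac1{z-g_{sc}(z)-\beta}\qquad\text{in probability.}
$$

The limit is the Cauchy transform of a probability measure, and for $\beta>1$ it has a pole at $\beta+1/\beta$. The spectral measure of $H$ at $e$ therefore converges weakly, in probability, to a measure with an atom at that point. It follows that $\lambda_1(H)\ge\beta+1/\beta-o_p(1)$. Since $\beta+1/\beta>2$, this proves (b). ∎

## References

Aalipur, B. (2026). Distributional limits for eigenvalues of graphon kernel matrices. arXiv:2601.04584.

Ahn, A. (2020). Airy point process via supersymmetric lifts. arXiv:2009.06839.

Alt, J., Erdős, L., Krüger, T., and Schröder, D. (2020). Correlated random matrices: band rigidity and edge universality. *Annals of Probability*, 48. Numbering as in arXiv:1804.07744.

Baik, J., Ben Arous, G., and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Annals of Probability*, 33.

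Biane, P. (1997). On the free convolution with a semi-circular distribution. *Indiana University Mathematics Journal*, 46.

Bickel, P. J. and Sarkar, P. (2016). Hypothesis testing for automated community detection in networks. *Journal of the Royal Statistical Society B*, 78.

Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. *Geometric and Functional Analysis*, 34. arXiv:2201.05142.

Chatterjee, A. and Huang, J. (2024). Fluctuation of the largest eigenvalue of a kernel matrix with application in graphon-based random graphs. arXiv:2401.01866.

Chen, L., Zhou, J., and Lin, L. (2019). Hypothesis testing for populations of networks. arXiv:1911.03783.

Dan, S. (2026). Two-sample testing for random graphs without vertex correspondence. arXiv:2610.07503.

Erdős, L., Krüger, T., and Schröder, D. (2019). Random matrices with slow correlation decay. *Forum of Mathematics, Sigma*, 7. Numbering as in arXiv:1705.10661.

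Ghoshdastidar, D. and von Luxburg, U. (2018). Practical methods for graph two-sample testing. *Advances in Neural Information Processing Systems*, 31.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Mathematics*, 1317.

Haagerup, U. and Thorbjørnsen, S. (2005). A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group. *Annals of Mathematics*, 162.

Ji, H. C. and Park, J. (2021). Tracy–Widom limit for free sum of random matrices. arXiv:2110.05147.

Keating, D. and Xu, J. (2024). Airy limit for $\beta$-additions through Dunkl operators. arXiv:2411.12149.

Knowles, A. and Yin, J. (2017). Anisotropic local laws for random matrices. *Probability Theory and Related Fields*, 169.

Lee, J. O. and Schnelli, K. (2015). Edge universality for deformed Wigner matrices. *Reviews in Mathematical Physics*, 27.

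Lei, J. (2016). A goodness-of-fit test for stochastic block models. *Annals of Statistics*, 44.

Maassen, H. (1992). Addition of freely independent random variables. *Journal of Functional Analysis*, 106.

Silverstein, J. W. and Bai, Z. D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *Journal of Multivariate Analysis*, 54.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12.
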